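\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage[comma,authoryear,square]{natbib}
\newcommand{\eps}{\varepsilon}
\newcommand{\imp}{\operatorname{imp}}
\newcommand{\ex}{\operatorname{ex}}
\begin{document}

\title{Near-Optimal Sample Complexity for Plurality Winner Prediction on Every Social Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bhattacharyya and Dey showed that predicting a plurality winner who leads by an $\eps$ fraction of the votes takes $\Theta(1/\eps^2)$ samples. They asked how a social network on the voters can be used to lower this number. We answer the question for every known network, under the promise that the ties between disagreeing voters have total weight at most $\kappa$.

We define the \emph{swing number} $\sigma$, which counts disjoint, weakly attached blocs of voters that can overturn a close election. Every adaptive algorithm needs $\Omega(\sigma)$ queries, and one round of $O(\sigma\log^3\sigma+1)$ queries suffices, where the two bounds evaluate $\sigma$ at constant multiples of $\kappa$. No constant depends on the network, the lead, or the numbers of voters and candidates. We also give an algorithm that needs no promise. Up to logarithmic factors, a constant factor in $\kappa$, and an unavoidable additive $1/\eps$, it matches the best algorithm that is told $\kappa$ and $\eps$. On unweighted networks with $n$ voters it can be run in polynomial time, with $O(\log n)$ times as many queries.
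\end{abstract}

\section{Introduction}

A pollster usually knows something about the electorate before asking anyone a question. Voters have neighbours, colleagues and friends, and people who are tied in these ways often vote alike. A uniformly random sample makes no use of this knowledge.

\citet{BD} studied polling when nothing is known except the margin of victory. For the plurality rule and a margin of $\eps n$ among $n$ voters, they showed that $\Theta(\eps^{-2}\log\frac1\delta)$ samples are necessary and sufficient for error probability $\delta$ in a large electorate. Their list of open directions ends with the use of a social network. We take up that direction in the following form.

\begin{quote}
Given a social network on the voters, how many votes must be queried to predict the winner, and whose?
\end{quote}

A network can help only if the votes bear some relation to it. We measure this relation by one number, the total weight of the ties that join voters who disagree. We assume nothing about the structure of the network or about the process that produced the votes.

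\subsection{Our Contributions}

A \emph{network} is a set $V$ of $n$ voters with symmetric weights $w_{uv}\ge0$. The \emph{measure} of $S\subseteq V$ is $\nu(S)=|S|/n$. Its \emph{boundary} $\partial S$ is the total weight between $S$ and $V\setminus S$.

A \emph{profile} $f$ assigns one of $m\ge2$ candidates to each voter. The \emph{share} of candidate $c$ is $p_f(c)=\nu(f^{-1}(c))$. The \emph{lead} $\lambda(f)$ is the largest share minus the second largest, so the margin of victory is within one vote of $\lambda(f)n/2$. A \emph{runner-up} is a candidate with the largest share among those other than the winner. The \emph{disagreement} of $f$ is
\[
D(f)=\sum_{\{u,v\}:\,f(u)\ne f(v)}w_{uv}.
\]
Throughout, $\kappa>0$, $0<\eps\le1$ and $0<\delta\le1/4$.

\begin{definition}[Winner determination on a network]
The network, the candidates, $\kappa$ and $\eps$ are known. Given query access to a profile $f$ with $D(f)\le\kappa$ and $\lambda(f)\ge\eps$, output its winner with probability at least $1-\delta$. We write $Q(\kappa,\eps)$ for the least worst-case number of queries with which an adaptive randomized algorithm does this for $\delta=1/4$.
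\end{definition}

We characterize $Q$ by a packing parameter of the network.

\begin{definition}[Bloc number and swing number]\label{def:swing}
A $(\kappa,\eps)$-\emph{bloc family} of size $k$ consists of disjoint sets $S_1,\dots,S_k\subseteq V$ and reals $t,x$ such that
\[
1\le t\le k/9,\qquad x\ge\eps\sqrt t,\qquad
\nu(S_i)\ge x/t,\qquad \partial S_i\le\kappa/t\quad(1\le i\le k).
\]
It is a \emph{swing family} if, in addition, some profile $g$ with $D(g)\le\kappa$ and $\lambda(g)=x$ has a runner-up who gets no vote from $S_1\cup\dots\cup S_k$. The \emph{bloc number} $\beta(\kappa,\eps)$ and the \emph{swing number} $\sigma(\kappa,\eps)$ are the largest sizes of such families, or $0$ if there are none.
\end{definition}

In a swing family, about $t$ blocs can erase the lead by defecting, and this adds only about $\kappa$ to the disagreement. The condition $x\ge\eps\sqrt t$ says that a random fluctuation of $\sqrt t$ blocs is large enough to matter. Both numbers are nondecreasing in $\kappa$ and nonincreasing in $\eps$. Since $k\le\sqrt t/\eps$ and $t\le k/9$, we have $\sigma\le\beta\le1/(9\eps^2)$.

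The following results hold for every network and every number of candidates, with absolute constants.

\begin{itemize}
\item \textbf{A characterization} (Theorems~\ref{thm:lower} and~\ref{thm:upper}). For a constant $C$,
\[
\Omega\big(\sigma(\kappa/60,\eps)\big)\le Q(\kappa,\eps)\le O(k\log^3k),
\qquad k=\sigma(C\kappa,\eps)+2 .
\]
The upper bound is non-adaptive, but we do not claim that its queries can be chosen efficiently. Thus one round of polling nearly matches every adaptive algorithm that tolerates a constant factor more disagreement. That statement is false without the constant factor (Section~\ref{sec:examples}).

\item \textbf{No promise is needed} (Theorem~\ref{thm:free}). An algorithm that is told neither $\kappa$ nor $\eps$ is correct, with probability $1-\delta$, on every profile with a unique winner. If the profile has disagreement at most $\kappa$ and lead $\eps$, the algorithm makes $O(Q(960\kappa,\eps)+1/\eps)$ queries, up to logarithmic factors. The term $1/\eps$ is necessary. For unweighted networks, a polynomial-time version loses a further factor $O(\log n)$.

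\item \textbf{Tallies and other rules} (Theorems~\ref{thm:lower} and~\ref{thm:mean}). The bloc number plays the same role for estimating the average of a $[0,1]$-valued function, up to an additive $1/\eps$. This gives upper bounds for scoring rules, approval and maximin.
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
\textbf{Task}&\textbf{Upper bound}&\textbf{Lower bound}\\\hline\hline
Plurality, with promise&$\tilde O(\sigma(C\kappa,\eps)+1)$&$\Omega(\sigma(\kappa/60,\eps))$\\\hline
Plurality, no promise&$\tilde O(\sigma(16\kappa,\eps)+1/\eps)$&the above, and $\Omega(1/\eps)$ at lead $\eps$\\\hline
Average of a tally&$\tilde O(\beta(8\kappa,\eps)+1/\eps)$&$\Omega(\beta(\kappa/60,2\eps))$\\\hline
\end{tabular}
\medskip
\caption{Query bounds on an arbitrary network for $\delta=1/4$. Here $\tilde O(k)$ hides only powers of $\log k$.}
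\end{table}

The main difficulty is that predicting the winner can be far easier than estimating the shares: $\sigma$ can be $0$ while $\beta=\Theta(1/\eps^2)$. So we cannot first estimate the shares of an arbitrary profile. We cut the network into well-connected pieces, on which votes are nearly constant, and weakly attached fragments. The key step shows that, when the swing number is small, any large collection of fragments must vote almost unanimously in \emph{every close election}. These fragments can then be polled together, even if no tie joins them.

\subsection{Related Work}

The query model and the question are due to \citet{BD}, whose plurality lower bound rests on \citet{CEG}. They mention unpublished progress on networks by Agrawal and Devanur, which we have not seen. \citet{DKS} and \citet{DeKS} study district-based elections, where the grouping of voters changes the rule but does not restrict the votes.

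The closest work on networks is by \citet{DN} and \citet{DVN}. They choose representatives using expected distances between preferences. Their guarantees concern the quality of the representatives and do not determine the number of queries needed. \citet{DKSiv} and \citet{NK} use a different kind of query, in which respondents report on their neighbours.

A bound on the cut size is a standard promise in learning on graphs \citep{BC,GB,CGVZ}, where the aim is to recover individual labels. Averages on graphs have been estimated under spectral smoothness \citep{LS} and under H\"older smoothness on manifolds \citep{GTG}. For some other mean estimation problems, adaptivity gives a polynomial gain \citep{Hei}. We know of no earlier network-by-network characterization for predicting the winner or estimating the average under a cut promise.

Several of our tools are borrowed. Stratified sampling is classical \citep{Ney}. Recursive sparse cutting, with its charging argument, is as in \citet{KVV}. Our trimming step is close to the cut improvement of \citet{LaR} and the expander trimming of \citet{SW}. The swing number is modelled on block sensitivity \citep{Nis}. Stopping according to an estimated variance appears, for example, in \citet{MSA}.

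\paragraph{Organization.}
Section~\ref{sec:pre} collects basic facts. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, and Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Networks and Profiles}

Let $w(A,B)$ be the total weight between disjoint sets $A$ and $B$. Logarithms are to base $2$. We use three elementary facts.
\begin{enumerate}
\item The boundary of a union or an intersection is at most the sum of the boundaries. The supporters of any set of candidates in $f$ have boundary at most $D(f)$.
\item Switching all the voters of $S$ to one candidate raises the disagreement by at most $\partial S$.
\item (\emph{Merging.}) Disjoint sets of mass at most $s$ each, and of total mass $M$, can be merged greedily into at least $(M-s)/(2s)$ disjoint groups with masses in $[s,2s]$.
\end{enumerate}

A \emph{tally} is a function $f:V\to[0,1]$. We treat tallies and profiles together by letting $d(y,z)=|y-z|$ for numbers and $d(y,z)=\mathbf1[y\ne z]$ for candidates. In both cases $D(f)=\sum_{\{u,v\}}w_{uv}\,d(f(u),f(v))$. The \emph{impurity} of a set $P$ is
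\[
\imp_f(P)=\min_z\frac1n\sum_{v\in P}d(f(v),z)\le\nu(P).
\]
The impurities of disjoint subsets of $P$ sum to at most $\imp_f(P)$, because the best $z$ for $P$ can be used in each of them.

\subsection{Stratified Polls}

Identify the candidates with the standard basis vectors of $\mathbb R^m$. A \emph{stratified poll} of $U\subseteq V$ partitions $U$ into \emph{strata}. From each nonempty stratum $P$ it draws $k_P\ge1$ independent uniform voters, and it gives each draw the weight $\omega_P=\nu(P)/k_P$. The weighted sum of the observed values is an unbiased estimate of $\frac1n\sum_{v\in U}f(v)$. Since $\|y-z\|_2^2\le2d(y,z)$, its mean squared Euclidean error is at most
\begin{equation}\label{eq:var}
2\sum_P\omega_P\imp_f(P).
\end{equation}

\subsection{Sparse Cuts}

Let $\mu(A)=\nu(A\cap U)$ for some $U\subseteq V$. Given $P\subseteq V$ and $h>0$, an \emph{$\alpha$-cut oracle} does one of two things. It returns a set $A\subset P$ with $0<\mu(A)\le\mu(P)/2$ and $w(A,P\setminus A)\le h\mu(A)$, or it correctly certifies that
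\begin{equation}\label{eq:expand}
w(A,P\setminus A)\ge\frac h\alpha\,\mu(A)
\quad\text{for all $A\subseteq P$ with }\mu(A)\le\mu(P)/2 .
\end{equation}
Exhaustive search gives $\alpha=1$. \citet{LR} minimize the ratio $w(A,P\setminus A)/(\mu(A)\mu(P\setminus A))$ to within a factor $O(\log n)$ in polynomial time. This gives a polynomial-time oracle with $\alpha=O(\log n)$.

\section{Results on Lower Bounds}\label{sec:lower}

We reduce from a counting problem. Blocs may have very different sizes, so the problem has arbitrary weights.

\begin{lemma}\label{lem:count}
Let $1\le t\le k/9$, $x>0$, $\rho=x/\sqrt t$ and $e_1,\dots,e_k\ge x/t$. Write $e(I)=\sum_{i\in I}e_i$. Call a set $I\subseteq[k]$ with $|I|\le58t$ \emph{low} if $e(I)\le x-\rho$, and \emph{high} if $e(I)\ge x+\rho$. Distinguishing low sets from high sets with probability $3/4$ takes $\Omega(k)$ membership queries.
\end{lemma}

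\begin{proof}
The empty set is low and every set of size $\lceil2t\rceil$ is high. So at least one query is needed, and we may assume that $k$ is large.

Sort the weights so that $e_1\le\dots\le e_k$. Put $r=\lfloor k/3\rfloor\ge2t$ and $e^*=e_{2r}$. Let $I_1,I_2,I_3$ be the first three consecutive blocks of $r$ indices. Since $e(I_1)\ge x$, for each $y\in[0,x]$ there is a set $J_y\subseteq I_1$ with $y-e^*<e(J_y)\le y$. This set has at most $t$ elements.

\emph{Case 1: $e^*\ge\rho/28$.} The set $J=J_{x-\rho}$ is low. Adding a uniformly random $57$-element subset of $I_3$ makes it high. A run on $J$ with $T$ queries meets this subset with probability at most $57T/r$. This probability must be at least $1/2$, so $T=\Omega(k)$.

\emph{Case 2: $e^*<\rho/28$.} For $i\in I_2$ put
\[
\pi_i=\frac{\rho^2}{2re_i^2}\le\frac t{2r}\le\frac14,
\qquad
\Delta_i=\frac{7\rho}{re_i}\le\frac{\pi_i}2 .
\]
Let $M=\sum_{i\in I_2}\pi_ie_i$, which is at most $x/2$. Form $I^\pm$ from $J_{x-M}$ by adding each $i\in I_2$ independently with probability $\pi_i\pm\Delta_i$.

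The mean of $e(I^\pm)$ is within $\rho/28$ of $x\pm7\rho$. Its variance is at most $\frac32\sum_i\pi_ie_i^2=\frac34\rho^2$. By Chebyshev's inequality, $e(I^\pm)$ is within $5\rho$ of its mean with probability at least $0.97$. In that event $e(I^\pm)\le14x$, so $|I^\pm|\le14t$, and therefore $I^+$ is high and $I^-$ is low. The algorithm thus answers ``high'' with probability at least $0.72$ on $I^+$ and at most $0.28$ on $I^-$.

The two laws of coordinate $i$ have KL divergence, in nats, at most
\[
\frac{4\Delta_i^2}{(\pi_i-\Delta_i)(1-\pi_i+\Delta_i)}
\le\frac{11\Delta_i^2}{\pi_i}=O(1/r).
\]
The coordinates are independent, so by the chain rule the transcripts of $T$ adaptive queries have divergence $O(T/r)$. Pinsker's inequality gives $T=\Omega(r)$. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
On every network, $Q(\kappa,\eps)=\Omega(\sigma(\kappa/60,\eps))$. Moreover, estimating the average of a tally with $D(f)\le\kappa$ to within $\eps$, with probability $3/4$, takes $\Omega(\beta(\kappa/60,2\eps))$ queries.
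\end{theorem}

\begin{proof}
Take a $(\kappa/60,\eps)$-swing family with profile $g$, winner $a$ and runner-up $b$. Let $g_I$ be obtained by switching the blocs $S_i$, $i\in I$, to $b$. If $|I|\le58t$, then $D(g_I)\le\kappa$. A query to $g_I$ can be answered with one membership query to $I$.

Put $e_i=\nu(S_i)+\nu(S_i\cap g^{-1}(a))$ and $\rho=x/\sqrt t\in[\eps,x]$. In $g_I$ the share of $a$ exceeds that of $b$ by $x-e(I)$. The share of $b$ exceeds that of every third candidate by at least $e(I)/2$. Hence $a$ wins when $I$ is low and $b$ wins when $I$ is high, in both cases with lead at least $\rho$. Lemma~\ref{lem:count} gives the first claim.

For the second claim, take a $(\kappa/60,2\eps)$-bloc family. Apply the lemma with $e_i=\nu(S_i)$ to the indicator function of $\bigcup_{i\in I}S_i$. \qed
\end{proof}

An algorithm that is given no promise pays a further cost on every input.

\begin{proposition}\label{prop:free}
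Suppose that an algorithm is correct with probability $3/4$ on all profiles with a unique winner. Let $0<\lambda(f)\le1/4$. If, with probability $3/4$, the algorithm outputs the winner of $f$ within $T$ queries, then $T\ge1/(8\lambda(f))$.
\end{proposition}

\begin{proof}
Write $\lambda=\lambda(f)$. At least $n/2$ voters do not support a given runner-up. Switch a uniformly random set of $\lambda n+1\le2\lambda n$ of them to that candidate, who then wins. The first $T$ queries of a run on $f$ meet this set with probability at most $4\lambda T$. Hence $3/4-4\lambda T\le1/4$. \qed
\end{proof}

\section{Results on Upper Bounds}\label{sec:upper}

We first show that a network with a small swing number has a few strata that are nearly pure in every close election. All our algorithms sample from these strata.

\subsection{Stratifying a Network}\label{sec:strata}

In this subsection we fix an integer $q\ge64$, the number $L=\log(2q)$, a real $\gamma_0>0$ and an $\alpha$-cut oracle. We also fix a finite set $\Pi$ of pairs $(\kappa,\gamma)$ with $\kappa>0$ and $\gamma\ge\gamma_0$, and we assume the following.
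\begin{quote}
$(\dagger)$ For each $(\kappa,\gamma)\in\Pi$, any family of disjoint sets of measure greater than $\gamma_0$ and boundary at most $\kappa$ has at most $q/8$ members.
\end{quote}
This holds automatically if $\gamma_0\ge8/q$. We say that $(\kappa,\gamma)\in\Pi$ \emph{covers} $f$ if $D(f)\le\kappa$ and one of the following holds:
\begin{itemize}
\item $f$ is a profile, $\lambda(f)\le\gamma$, and $\sigma(8\kappa,\gamma)<q/40$;
\item $f$ is a tally and $\beta(8\kappa,\gamma)<q/40$.
\end{itemize}

\begin{lemma}\label{lem:layer}
Let $U\subseteq V$ have measure $u$, where $0<u\le q\gamma_0$. There are at most $q(|\Pi|+1)$ disjoint subsets of $U$, of total measure at least $u/2$, with the following property. Whenever $(\kappa,\gamma)\in\Pi$ covers $f$, their impurities under $f$ sum to $O(\alpha Lq\gamma^2/u)$.
\end{lemma}

\begin{proof}
Put $\mu(A)=\nu(A\cap U)$ and $s=u/q$. For each $(\kappa_j,\gamma_j)\in\Pi$ put
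\[
x_j=\gamma_j^2/s,\qquad H_j=\kappa_j/x_j,\qquad h_j=H_j/(16L),
\]
and number the pairs so that $H_1\le H_2\le\cdots$. Note that $s\le\gamma_0\le\gamma_j\le x_j$.

\medskip\noindent\textbf{Step 1: cutting.}
We maintain a partition of $V$ into \emph{pieces}, starting from $\{V\}$. A piece $P$ is \emph{large} if $\mu(P)>s$ and \emph{small} otherwise. There are never more than $q$ large pieces. In phase $j=1,\dots,|\Pi|$, we split large pieces along the cuts that the oracle returns for $h=h_j$, until every large piece is certified to satisfy (\ref{eq:expand}). Small pieces are never split. Let $j(P)$ be the phase that creates the small piece $P$.

A split in phase $j$ with lighter side $A$ satisfies $w(A,P\setminus A)/h_j\le\mu(A)$. Each voter is on the lighter side at most $L$ times, because the $\mu$-mass of that voter's piece at least halves each time. So these ratios sum to at most $Lu$ over all splits. An edge leaving a small piece $P$ was cut in a phase no later than $j(P)$, and each edge leaves at most two small pieces. Therefore
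\begin{equation}\label{eq:charge}
\sum_{P\text{ small}}\frac{\partial P}{H_{j(P)}}\le\frac{2Lu}{16L}=\frac u8 .
\end{equation}

\noindent\textbf{Step 2: trimming.}
For a small piece $P$, let $H=H_{j(P)}$. The \emph{core} of $P$ is a set $T\subseteq P$ that maximizes $H\mu(T)-\partial T$. Comparing $T$ with $P$ gives $\mu(P\setminus T)\le\partial P/H$. By (\ref{eq:charge}), passing to cores loses $\mu$-mass at most $u/8$.

For $X\subseteq T$ we have $\partial T-\partial(T\setminus X)=\partial X-2w(X,T\setminus X)$. Comparing $T$ with $T\setminus X$ therefore gives
\begin{equation}\label{eq:core}
\partial X\le H\mu(X)+2w(X,T\setminus X)\qquad\text{for all }X\subseteq T .
\end{equation}
In particular, $\partial T\le Hs\le\kappa_{j(P)}$. Call a core \emph{light} if $\nu(T)\le\gamma_0$. By $(\dagger)$, applied to the largest $\kappa_j$, at most $q/8$ cores are not light. They have total $\mu$-mass at most $u/8$.

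\medskip\noindent\textbf{Step 3: the strata.}
Let $W_j$ be the set of voters of $U$ that lie in light cores of pieces created in phases $1,\dots,j$, with $W_0=\emptyset$. Let $j^*$ be the largest $j\ge0$ with $\nu(W_j)<u/4$. The strata are
\begin{itemize}
\item the sets $U\cap P$, where $P$ is large after the last phase;
\item the sets $P\cap(W_j\setminus W_{j-1})$, where $j>j^*$ and $P$ is large at the start of phase $j$.
\end{itemize}
They are disjoint, and there are at most $q(|\Pi|+1)$ of them. They miss only $W_{j^*}$ and the two losses of Step 2, so their total measure is at least $u/2$.

Now suppose that the $j$th pair covers $f$. We drop the index $j$ from $\kappa,\gamma,x,H,h$ and $W$. Every stratum lies in a piece that is large at the end of phase $j$, or else lies in $W$. The second alternative is needed only if $j>j^*$, that is, if $\nu(W)\ge u/4$. It suffices to bound the impurity in these two places.

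\medskip\noindent\textbf{Step 4: large pieces are nearly pure.}
Let $P$ be large at the end of phase $j$, and let $D_P$ be the contribution to $D(f)$ of the edges inside $P$.

If $f$ is a profile, apply (\ref{eq:expand}) to $P\cap f^{-1}(c)$ for every candidate $c$ except a most common one in $U\cap P$, and sum. If $f$ is a tally, let $z$ be a median of $f$ on $U\cap P$. Apply (\ref{eq:expand}) to $P\cap\{f>y\}$ for $y\ge z$ and to $P\cap\{f\le y\}$ for $y<z$, and integrate over $y$.

In both cases $\imp_f(U\cap P)\le2\alpha D_P/h$. The large pieces therefore contribute at most $2\alpha\kappa/h=32\alpha Lx$.

\medskip\noindent\textbf{Step 5: the light cores are nearly unanimous.}
We claim that $\nu(W)\ge u/4$ implies $\imp_f(W)\le1080x$. Since $x=q\gamma^2/u$, this will finish the proof.

Suppose instead that $\nu(W)\ge u/4$ and $\imp_f(W)>1080x$. Then $u>1080x$, so $1\le x/s<q/1080$. For the rest of the proof, ``core'' means a light core from phases $1,\dots,j$. Each of these satisfies (\ref{eq:core}) with the present value $H=\kappa/x$.

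Suppose first that $f$ is a tally. Merge the cores into at least $q/8-1/2\ge q/40$ groups with $\mu$-masses in $[s,2s]$. Put $t=x/s$, so that $x=\gamma\sqrt t$. Each group has measure at least $x/t$ and boundary at most $2Hs=2\kappa/t$. This contradicts $\beta(8\kappa,\gamma)<q/40$.

Now let $f$ be a profile. We construct a swing family. A \emph{cell of colour $c$} is a set $X=T\cap f^{-1}(c)$, where $T$ is a core. Put $\ex(X)=2w(X,T\setminus X)$. Then
\begin{equation}\label{eq:cells}
\mu(X)\le s,\quad\nu(X)\le x,\quad
\partial X\le H\mu(X)+\ex(X),\quad
\sum_X\ex(X)\le4\kappa .
\end{equation}
Let $a_1,a_2$ be two candidates with the largest shares in $f$, and let $c^*$ be a most common vote in $W$. We choose a candidate $a$ and a set of \emph{donor} cells.
\begin{itemize}
\item If $c^*\in\{a_1,a_2\}$, let $a=c^*$. The donors are the cells of all other colours. Their total $\mu$-mass is $\imp_f(W)>2x$.
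\item Otherwise let $a=a_1$. The donors are the cells whose colour is neither $a_1$ nor $a_2$. They include all cells of colour $c^*$, so their total $\mu$-mass is at least $\nu(W)/3>2x$.
\end{itemize}

The \emph{advantage} of $a$ is its share minus the largest other share. Initially it lies in $[-x,x]$, because $\lambda(f)\le\gamma\le x$. Switching a donor $X$ to $a$ raises the advantage by at least $\nu(X)$ and at most $2\nu(X)$. Switch donors one at a time until the advantage is at least $x$, and call the resulting profile $g$. Then $a$ wins $g$ with a lead $y\in[x,3x]$, and the switched cells have total measure at most $3x$. By (\ref{eq:cells}),
\[
D(g)\le\kappa+3Hx+4\kappa=8\kappa .
\]

The profile $g$ has a runner-up $b\ne c^*$. In the first case any runner-up will do, and in the second we take $b=a_2$. Since $b\ne c^*$, the cells whose colour under $f$ is not $b$ have total $\mu$-mass at least $\nu(W)/2\ge u/8$. None of their voters supports $b$ in $g$.

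Merge these cells into at least $q/16-1/2\ge q/20$ groups with $\mu$-masses in $[s,2s]$. By (\ref{eq:cells}), at least $q/40$ of the groups have $\sum\ex(X)\le160\kappa/q$. Put $t=y/s\in[1,q/360]$. Each such group has measure at least $y/t$ and boundary at most
\[
2Hs+160\kappa/q\le6\kappa/t+\kappa/t .
\]
Finally, $y^2/t=ys\ge xs=\gamma^2$. So these groups, with the profile $g$, form an $(8\kappa,\gamma)$-swing family of size at least $q/40$. This is a contradiction. \qed
\end{proof}

From now on let $\eta=10^{-5}$.

\begin{lemma}\label{lem:poll}
Every $U_0\subseteq V$ with $\nu(U_0)\le q\gamma_0$ has a stratified poll with $O(\alpha qL^3+qL|\Pi|)$ draws, each of weight at most $\eta/q$, such that the mean squared error is at most $(\eta\gamma)^2$ whenever $(\kappa,\gamma)\in\Pi$ covers $f$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:layer} to $U_0$, then to the part that its strata miss, and so on. After at most $L$ rounds, the remaining set has measure at most $\gamma_0$. If it is nonempty, make it the only stratum of a last round.

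In a round that starts from a set of measure $u$, draw $\lceil N\nu(P)/u\rceil$ voters from each stratum $P$. The weights in this round are at most $u/N\le1/N$. By (\ref{eq:var}), each round contributes $O(\alpha Lq\gamma^2/N)$ to the mean squared error. For the last round this holds because its contribution is at most $2\gamma_0^2/N$. Take $N$ to be a sufficiently large constant multiple of $\alpha qL^2$. Each round makes at most $N+q(|\Pi|+1)$ draws. \qed
\end{proof}

Each round makes fewer than $n$ splits, and finding a core is a minimum cut problem. So the poll can be built in polynomial time when the oracle runs in polynomial time.

\subsection{Plurality Voting Rule}

If $q\ge8/\eps$, we can apply Lemma~\ref{lem:poll} to all of $V$ with $\gamma_0=\eps$. The swing number may be much smaller than $1/\eps$, and then we need two more lemmas. The first shrinks the set that has to be polled.

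\begin{lemma}\label{lem:coarse}
Let $K\ge1$ be an integer and let $s>0$. Suppose that there are no $K$ disjoint sets of measure at least $s$ and boundary at most $32\kappa$. Then $V$ can be partitioned into a set $U_0$ with $\nu(U_0)\le8Ks$ and at most $4K$ other parts, whose impurities sum to at most $s/2$ for every profile $f$ with $D(f)\le\kappa$.
\end{lemma}

\begin{proof}
Let $\varphi(P)=\min\{1,\nu(P)/s\}$. Choose a partition of $V$ that maximizes
\[
\sum_P\Big(\varphi(P)-\frac{\partial P}{4\kappa}\Big),
\]
and let $\Phi=\sum_P\varphi(P)$. Comparison with the partition $\{V\}$ gives $\sum_P\partial P\le4\kappa\Phi$.

Suppose that $\Phi\ge4K$. Keep the parts of measure at least $s$ and merge the others. This gives at least $(\Phi-1)/2\ge3\Phi/8$ disjoint sets of measure at least $s$. At most $\Phi/8$ of them have boundary greater than $32\kappa$. At least $K$ remain, contrary to the hypothesis. Hence $\Phi<4K$.

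Let $U_0$ be the union of the parts of measure less than $2s$. Then $\nu(U_0)\le2s\Phi\le8Ks$, and there are at most $4K$ other parts.

Now refine every part according to the votes in $f$. This raises $\sum_P\partial P$ by at most $2\kappa$, so by maximality it raises $\Phi$ by at most $1/2$. Since $\varphi$ is subadditive, no part makes a negative contribution to this increase. A part $P$ of measure at least $2s$ contributes at least $\min\{1,\imp_f(P)/s\}$. Indeed, if its largest fragment has measure at least $s$, the other fragments supply this amount. Otherwise the contribution is $\nu(P)/s-1\ge1$. The bound on the impurities follows. \qed
\end{proof}

When the hypothesis of Lemma~\ref{lem:coarse} fails, the shares may be too costly to estimate. The second lemma shows that the sets responsible for the failure reveal who \emph{loses}. Put
\[
\theta=10^{-3},\qquad R=20/\theta,\qquad C=66R,\qquad
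\sigma_0=\sigma(C\kappa,\eps)+1,\qquad K=100R\sigma_0 .
\]

\begin{lemma}\label{lem:loser}
Let $T_1,\dots,T_K$ be disjoint sets of measure at least $\theta\gamma/2$ and boundary at most $32\kappa$. Let $f$ be a profile with $D(f)\le\kappa$ and $\eps\le\lambda(f)\le\gamma$, with winner $a$ and runner-up $b$. Then:
\begin{enumerate}
\item In at least $9/10$ of the sets $T_i$, at least $9/10$ of the voters support $b$.
\item Every candidate other than $a$ and $b$ has share at most $p_f(a)-\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the first claim fails. Then more than $K/10$ of the sets $T_i\setminus f^{-1}(b)$ have measure at least $\gamma/R$. Each has boundary at most $33\kappa$. Joining them $R$ at a time gives $10\sigma_0$ disjoint sets of measure at least $\gamma$ and boundary at most $33R\kappa$. With $g=f$, $t=1$ and $x=\lambda(f)$, they form a $(C\kappa,\eps)$-swing family of size greater than $\sigma(C\kappa,\eps)$. This is impossible.

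By the first claim, we can join the sets $T_i\cap f^{-1}(b)$ in the same way. This gives $90\sigma_0$ disjoint sets of supporters of $b$, each of measure at least $\gamma$ and boundary at most $33R\kappa$. Let the smallest have measure $z$, and switch it to $a$. The resulting profile $g$ has $D(g)\le C\kappa$.

Suppose that the second claim fails, and let $c$ have the largest share in $f$ among the candidates other than $a$ and $b$. Then $p_f(b)-p_f(c)<\gamma\le z$, so $c$ is a runner-up of $g$. The lead of $g$ is $x=p_f(a)-p_f(c)+z$, which lies in $[\eps,2z]$. Joining the remaining sets in pairs gives at least $44\sigma_0$ sets of measure at least $x$ and boundary at most $C\kappa$, none containing a supporter of $c$. With $t=1$, this is again a swing family that is too large. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
On every network, a non-adaptive algorithm solves the winner determination problem with $O(k\log^3k\,\log\frac1\delta)$ queries, where $k=\sigma(C\kappa,\eps)+2$.
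\end{theorem}

\begin{proof}
It suffices to succeed with probability $0.9$, since we can then repeat the algorithm and take the most frequent answer.

Let $\gamma^*$ be the least of $\eps,2\eps,4\eps,\dots$ for which there are no $K$ disjoint sets of measure at least $\theta\gamma^*$ and boundary at most $32\kappa$. Apply Lemma~\ref{lem:coarse} with $s=\gamma_0=\theta\gamma^*$. Put
\[
q=8K,\qquad\alpha=1,\qquad
\Pi=\{(\kappa,2^i\gamma^*):0\le i\le\lceil\log q\rceil\}.
\]
Then $(\dagger)$ holds and $\nu(U_0)\le q\gamma_0$. Every pair in $\Pi$ has $\sigma(8\kappa,\gamma)<\sigma_0\le q/40$.

\medskip\noindent\textbf{The estimate.}
Poll $U_0$ as in Lemma~\ref{lem:poll}, and treat each other part as a stratum with one draw. This takes $O(k\log^3k)$ queries and gives an estimate $\hat p$ of $p_f$. Let $\Lambda=\max\{\lambda(f),\gamma^*\}$.

One draw from a part $P$ has expected $\ell_1$ error $2\nu(P)$ times the probability that two random voters of $P$ disagree. This is at most $4\imp_f(P)$. So the parts outside $U_0$ contribute expected error at most $2\theta\gamma^*$.

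If $\Lambda\le q\gamma^*$, some pair with $\gamma<2\Lambda$ covers $f$, and the expected $\ell_\infty$ error on $U_0$ is at most $2\eta\Lambda$. Otherwise that error is at most $\nu(U_0)\le\theta\Lambda$. Thus $\mathbb E\|\hat p-p_f\|_\infty\le3\theta\Lambda$. By Markov's inequality, with probability at least $0.94$,
\begin{equation}\label{eq:good}
\|\hat p-p_f\|_\infty\le\Lambda/20 .
\end{equation}

\noindent\textbf{The decision.}
If $\gamma^*=\eps$, output the leader of $\hat p$. Here $\Lambda=\lambda(f)$, so the output is correct under (\ref{eq:good}).

If $\gamma^*>\eps$, then by minimality there are sets $T_1,\dots,T_K$ as in Lemma~\ref{lem:loser} with $\gamma=\gamma^*$. Make a sufficiently large constant number of further draws, each a uniform voter of a uniformly chosen $T_i$. Let $\hat b$ be the most frequent vote among them. If the leader of $\hat p$ is ahead of all others by at least $\gamma^*/2$, output it. Otherwise output the candidate with the largest estimate among those other than $\hat b$.

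Assume (\ref{eq:good}). If $\lambda(f)\ge\gamma^*$, the first alternative occurs and is correct. If $\lambda(f)<\gamma^*$, every estimate is accurate to within $\gamma^*/20$, so the first alternative is correct whenever it occurs. In this case Lemma~\ref{lem:loser} also applies. Each further draw supports $b$ with probability at least $0.81$, so $\hat b=b$ with probability at least $0.99$. The winner leads every candidate other than $b$ by at least $\gamma^*$. Hence the second alternative is also correct when $\hat b=b$.

No query depends on an earlier answer. \qed
\end{proof}

\subsection{Plurality without a Promise}

A pollster may not know the disagreement, and should not announce the wrong winner when it is larger than expected. Our polls can measure their own variance, which makes the promise unnecessary.

\begin{theorem}\label{thm:free}
For every network, candidate set and $\delta$, there is an algorithm with the following guarantee. Let $f$ be any profile with $\lambda(f)>0$, let $\kappa>0$ satisfy $D(f)\le\kappa$, and put $k=\sigma(16\kappa,\lambda(f))+4/\lambda(f)$. With probability at least $1-\delta$, the algorithm outputs the winner of $f$ within
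\[
O\Big(k\log^3k\,\log\frac{\log k}{\delta}\Big)
\]
queries. For networks with weights in $\{0,1\}$, a polynomial-time algorithm achieves the same guarantee with $O(\log n)$ times as many queries.
\end{theorem}

By Theorem~\ref{thm:lower}, $k=O(Q(960\kappa,\lambda(f))+1/\lambda(f))$.

\begin{proof}
Write $\lambda=\lambda(f)$. In stage $i=6,7,\dots$ put $q=2^i$. If $q\ge n$, read all the votes and stop. Otherwise build the poll of Lemma~\ref{lem:poll} with $U_0=V$ and $\gamma_0=8/q$. To define $\Pi$, let $\gamma$ range over the powers of two in $[8/q,1]$.
\begin{itemize}
\item For the general algorithm take $\alpha=1$. For each $\gamma$, consider the values $\kappa'>0$ with $\sigma(8\kappa',\gamma)<q/40$. If there are any, choose one for which the finite set of profiles $\{g:D(g)\le\kappa'\}$ is largest, and put $(\kappa',\gamma)$ in $\Pi$. The poll has $O(q\log^3q)$ draws.
\item For the polynomial-time algorithm take $\alpha=O(\log n)$. Pair each $\gamma$ with every power of two $\kappa'\in[1/32,n^2]$. The poll has $O(q\log^3q\log n)$ draws.
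\end{itemize}
In both versions, once $q>40k$, some pair with $\gamma\in[\lambda,2\lambda)$ covers $f$. In the first version this holds because the sets $\{g:D(g)\le\kappa'\}$ are nested. In the second, take $\kappa'\in[D(f),2D(f))$ if $D(f)\ge1$. If $D(f)=0$, take $\kappa'=1/32$. All boundaries and disagreements counted in $\sigma(8\kappa',\gamma)$ are then zero.

\medskip\noindent\textbf{One trial.}
Run the poll twice independently. Let $X_j$ and $X'_j$ be corresponding draws, with weight $\omega_j\le\omega:=\eta/q$. Let $\hat p$ be the estimate from the first run, and put
\[
\tau=\mathbb E\|\hat p-p_f\|_2^2,\qquad
\hat\tau=\sum_j\omega_j^2\,\mathbf1[f(X_j)\ne f(X'_j)],\qquad
\rho^2=2\hat\tau+400\omega^2 .
\]
The trial names the leader of $\hat p$ if its estimated lead exceeds $20\rho$. Otherwise it names nobody.

We have $\mathbb E\hat\tau=\tau$ and $\operatorname{Var}\hat\tau\le\omega^2\tau$. If $\tau>400\omega^2$, Chebyshev's inequality gives $\Pr[\hat\tau<\tau/2]\le0.01$. So in all cases $\tau\le\rho^2$ with probability at least $0.99$. By Markov's inequality, $\|\hat p-p_f\|_\infty\le10\sqrt\tau$ with probability at least $0.99$. Hence, in every stage, a trial names a wrong candidate with probability at most $0.02$.

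If $q>40k$, then $\tau\le(2\eta\lambda)^2$ and $\omega\le\eta\lambda/8$. With probability at least $0.98$, both $\hat\tau\le100\tau$ and $\|\hat p-p_f\|_\infty\le20\eta\lambda$ hold. Then $\rho\le29\eta\lambda$, and the trial names the winner.

\medskip\noindent\textbf{Stopping.}
Stage $i$ runs $O(\log(i/\delta))$ independent trials and stops if more than half of them name the same candidate. By the Chernoff bound, the probability that it stops with a wrong answer, or fails to stop although $q>40k$, is at most $\delta/i^2$. These probabilities sum to less than $\delta$. The bounds on the costs of the stages grow geometrically, so the total cost is as claimed. \qed
\end{proof}

\subsection{Tallies and Other Voting Rules}

\begin{theorem}\label{thm:mean}
On every network, the average of a tally with $D(f)\le\kappa$ can be estimated to within $\eps$, with probability $1-\delta$, from $O(k\log^3k\,\log\frac1\delta)$ non-adaptive queries, where $k=\beta(8\kappa,\eps)+2/\eps$.
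\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:poll} with $U_0=V$, $\gamma_0=\eps$, $q=\lceil40k\rceil$, $\alpha=1$ and $\Pi=\{(\kappa,\eps)\}$. Output the median of $O(\log\frac1\delta)$ independent estimates. \qed
\end{proof}

Several rules are determined by averages of tallies. A scoring rule, normalized to give scores from $0$ to $1$, has one tally per candidate, and so does approval. Maximin has one tally for each ordered pair of candidates, indicating the voters who prefer the first to the second.

\begin{corollary}
Consider a scoring rule, approval or maximin election with margin of victory at least $\eps n\ge4$, in which every tally has disagreement at most $\kappa$. Its winner can be found with probability $1-\delta$ from $O(k\log^3k\,\log\frac m\delta)$ ballots, where $k=\beta(8\kappa,\eps/10)+20/\eps$.
\end{corollary}

\begin{proof}
\citet[Section~4]{BD} show that the winner's score exceeds every other score by at least $\eps n/2$ for a normalized scoring rule. For approval and maximin they show a gap of at least $\eps n$, where the maximin score is the smallest pairwise margin. The queries in Theorem~\ref{thm:mean} do not depend on the tally, so one sample estimates all the averages, at most $m^2$ in number, to within $\eps/10$. This changes each score by at most $\eps n/10$, or by at most $\eps n/5$ for maximin. \qed
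\end{proof}

\subsection{Examples}\label{sec:examples}

\paragraph{Small-set expanders.}
Let the network be a $d$-regular graph in which $\partial S\ge\phi d|S|$ whenever $\nu(S)\le\eps$. Allow a fraction $\xi$ of the edges to disagree, so that $\kappa=\xi dn/2$. A bloc family of size $k>1/\eps$ contains a bloc of measure at most $\eps$. For that bloc, $\eps/\sqrt t\le\nu(S)\le\xi/(2\phi t)$. Hence $k\le\sqrt t/\eps\le\xi/(2\phi\eps^2)$, and $\tilde O(1/\eps+\xi/(\phi\eps^2))$ queries suffice.

\paragraph{Grids.}
Fix $d$, and take the grid $[\ell]^d$ with $\kappa=A\ell^{d-1}$. Assume that $A$ and $1/\eps$ exceed constants depending on $d$, and that $\ell$ is sufficiently large. Then
\[
\sigma(\kappa,\eps)=\Theta_d\Big(\min\big\{(A/\eps^2)^{d/(d+1)},\ \eps^{-2}\big\}\Big).
\]
For the upper bound, sets of measure at most $1/2$ satisfy $\partial S=\Omega_d(|S|^{1-1/d})$ \citep{BL}. Applied to the smallest bloc, this gives $A/t=\Omega_d((\eps/\sqrt t)^{1-1/d})$. Now use $k\le\sqrt t/\eps$.

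For the lower bound, let $z$ be a large constant multiple of $\max\{(\eps^2/A)^{d/(d+1)},\eps^2\}$, and put $t=(\eps/z)^2$. Split the grid between two candidates by a hyperplane, with a lead between $\eps\sqrt t$ and $2\eps\sqrt t$. Pack the winner's side with cubes of measure between $2z$ and $3z$. For $d=2$ and constant $A$, this recovers the familiar rate $\eps^{-4/3}$ of stratified sampling in a square.

\paragraph{The winner can be easier than the shares.}
Join $60\%$ of the voters by a clique whose edges each weigh more than $\kappa$, and leave the others isolated. Every profile with $D(f)\le\kappa$ has lead at least $1/5$, while Definition~\ref{def:swing} forces $x\le1/9$. So $\sigma=0$. The isolated voters give $\beta=\Theta(1/\eps^2)$ for small $\eps$ and large $n$.

\paragraph{One round needs the constant factor in $\kappa$.}
Take a long cycle with unit weights, two candidates and $\kappa=2$. Each candidate's supporters form an arc. Four evenly spaced queries, followed if necessary by two binary searches, find the winner with $O(\log(2/\eps))$ queries. A non-adaptive algorithm needs $\Omega(1/\eps)$ queries, because arcs of measures $1/2\pm\eps$ with a common random endpoint differ only on a random window of measure $2\eps$.

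\section{Conclusion}\label{sec:con}

The swing number determines the query complexity of plurality winner prediction on every network, up to a constant factor in the allowed disagreement and the cube of a logarithm of the swing number itself. Several questions remain.
\begin{itemize}
\item Can the factor $\log^3k$ be removed, at least for adaptive algorithms?
\item What replaces the swing number for Borda, maximin or STV? The bloc number gives an upper bound for the first two, but our characterization covers only plurality.
\item Can a polynomial-time algorithm avoid the extra factor $\log n$?
\item How much of the saving survives when the network itself must be discovered through queries?
\end{itemize}

\end{document}
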